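\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\fhtw}{\mathsf{fhtw}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\fold}{\mathsf{fold}}
\newcommand{\Merge}{\mathsf{Merge}}
\newcommand{\db}{d^{\mathrm{batch}}_S}
\newcommand{\da}{d^{\mathrm{adapt}}_S}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Cross-Validation over Relational Data using Factorized Random Splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
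Many models can be trained over a join in far less time than it takes to list the join. Validation appears to undo this gain: it assigns each tuple to a random fold, and a random subset of a join need not have a small factorized representation. Abo Khamis, Ngo, Nguyen, Olteanu, and Schleich asked how to bring such data partitioning into structure-aware learning.

This article constructs a random split into $K$ folds that is itself a column of an acyclic join. Consider any procedure that sees the folds only through sums over tuples, with arbitrary and adaptively chosen summands, and whose answers always fit in $S$ bits in total. We prove that its outcome is within total variation distance $\eps$ of its outcome under independent uniform folds. For input relations of size $N$ and a query of fractional hypertree width $\fhtw$, the new relations have size $N^{\fhtw}$ times a polynomial in $K$, $S$, $1/\eps$, and the query size. No hardness assumption is used.

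For a fixed query, model, and $K$, and continuous features of $O(\log N)$ bits, this yields the sufficient statistics for cross-validating polynomial regression, factorization machines, and principal component analysis in time $\tilde O(N^{\fhtw}/\eps^2)$. With categorical features, the overhead is polynomial in the size of the sparse tensors. We also show that a polynomial dependence on $S$ and on $1/\eps$ is unavoidable when the folds are represented by unions and products.
\end{abstract}

\section{Introduction}

Structure-aware learning trains a model over the relations of a database without computing the join that defines the training dataset. Abo Khamis et al.~\cite{ANNOS} reduced the data-dependent work for several models to a batch of group-by aggregates. For continuous features, these take time $\tilde O(N^{\fhtw})$, although the join may have $N^{\rho^*}$ tuples. Here $\rho^*$ is the fractional edge cover number of the query, which is unbounded even over acyclic queries.

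A model is seldom trained on all of its data, however. The tuples are first divided at random into folds, so that some can be held out for validation. How to support this step is one of the open problems of~\cite[Section~9]{ANNOS}.

There are two simple approaches. One can split an input relation instead of the join. This is cheap, but it is a different experiment, since all join tuples derived from one input tuple land in the same fold. One can also list a random validation set and subtract its aggregates from those of the whole join. This is faithful, but it takes time at least the size of the validation set. For five-fold cross-validation, that is as much as computing the join.

\subsubsection*{Contributions}

The {\em obstacle} is that independent folds destroy the product structure of the join. Already for two relations, their factorized representations are within a polylogarithmic factor of the join size (Section~\ref{sec:lower}). A split that admits factorized computation must therefore be far from independent.

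Our {\em main result} is that a learner that works through aggregates cannot notice the difference. Theorem~\ref{thm:main} adds a few columns to each of the $\ell$ relations in a join tree. This increases their size by a factor of at most $(Kw)^2$, for a parameter $w$, and the resulting acyclic join is the training dataset with a column $\fold$. The split has the following properties.

First, take any batch of sums over the folds whose answers fit in $S$ bits. The joint distribution of their exact answers is within $O(\ell K^5S^2/w)$, in total variation, of the distribution under independent folds. The summands may be arbitrary functions of the whole tuple, with values in any abelian group. The size of the join enters the bound only through $S$.

Second, the guarantee extends to sums that are chosen adaptively on the same split, with error $O(\ell K^6(S+\log Kw)^{12}/w)$. This covers iterative training and model selection within the budget $S$.

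Third, no split whose folds are represented by unions and products can avoid a polynomial dependence on $S$ and on $1/\eps$ (Theorem~\ref{thm:lower}).

For a fixed query, model, and $K$, and for $O(\log N)$-bit continuous features, the aggregates for cross-validation thus take time $\tilde O(N^{\fhtw}/\eps^2)$. Categorical features with large domains increase $S$. The exponent of $N$ then grows by an amount that depends on the degree of the model, but not on the query (Corollary~\ref{cor:cv}). These results are asymptotic, and we report no implementation.

\subsubsection*{Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:split} gives the construction and its consequences for learning. Section~\ref{sec:merge} presents the probabilistic analysis, and Section~\ref{sec:lower} the lower bounds. Sections~\ref{sec:related} and~\ref{sec:open} discuss related work and open problems. The proofs are in the appendix.

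\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base two. The notation $\tilde O$ hides logarithmic factors and factors that depend only on the query and the model. The constants in all error bounds are absolute. Running times count arithmetic operations and draws of uniform random integers.

\subsection{Feature extraction query}

The dataset is $D=Q(I)$, where $Q$ is a natural join and each relation of the database $I$ has at most $N$ tuples. We assume that a tree decomposition of $Q$ of width $\fhtw$ is given, and use two standard facts~\cite{FAQ,OZ}.

First, in time $\tilde O(N^{\fhtw})$ one can compute relations $R_1,\dots,R_\ell$ of size at most $N^{\fhtw}$ that form a rooted join tree and whose join is $D$. By repeating relations, which at most doubles their number, we ensure that each node has at most two children. We number the nodes so that children precede their parent, so the root is $\ell$. For $x\in D$, let $x_i$ be the tuple of $R_i$ that $x$ extends.

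Second, consider a sum of products of unary functions over an acyclic join of input size $L$. If its group-by variables have domain sizes $n_1,\dots,n_c$, then it takes time $\tilde O(Ln_2\cdots n_c)$. To see this, root the tree at a relation that contains the first group-by variable, and make one bottom-up pass for each assignment to the others.

\subsection{Distributions on abelian groups}

Let $G$ be an abelian group. We work with finitely supported functions $f:G\to\mathbb R$, and {\em the product $ff'$ always denotes convolution}. The law of a sum of independent variables is thus the product of their laws. Inequalities, the absolute value $|f|$, and the positive and negative parts $f^+,f^-\ge0$ are pointwise. We have $|ff'|\le|f|\,|f'|$ and $\norm{ff'}_1\le\norm f_1\norm{f'}_1$. The total variation distance of two distributions is half their $\ell_1$ distance.

Let $\delta_g$ be the unit mass at $g$, and let $\nabla_g=\delta_g-\delta_0$. Expanding both sides shows that
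\begin{equation}
\nabla_{p+g}=\nabla_p+\nabla_g+\nabla_p\nabla_g.
\label{eq:nabla}
\end{equation}
A {\em seminorm} on $G$ is a nonnegative function with $\norm0=0$, $\norm{-g}=\norm g$, and $\norm{p+g}\le\norm p+\norm g$. Each distribution $\mu$ defines a seminorm
\[
\norm g_\mu=\norm{\nabla_g\mu}_1,
\]
which measures how visible a shift by $g$ is under the noise $\mu$.

\section{Problem formulation}
\label{sec:problem}

Fix $K\ge2$. A {\em split} of a finite set $\Omega$ is a map $\sigma:\Omega\to\Z_K$, and its {\em folds} are the sets $\sigma^{-1}(a)$. The {\em independent split} draws all labels $\sigma(x)$ independently and uniformly. Unequal proportions are obtained by taking unions of folds.

\begin{defn}[Workloads]
A {\em sum query} is given by an abelian group $G$ and a function $F:\Omega\times\Z_K\to G$. Its answer on a split $\sigma$ is
\[
Y(\sigma)=\sum_{x\in\Omega}F(x,\sigma(x)).
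\]
Its {\em cost} is the logarithm of the number of values that $Y$ takes over all splits.

Let $S\ge1$. A {\em batch workload} of cost $S$ is one sum query of cost at most $S$. An {\em adaptive workload} of cost $S$ is a finite decision tree with a sum query at each inner node and a child for each possible answer, such that the costs along every path add up to at most $S$. The {\em outcome} of a workload is its sequence of answers.
\end{defn}

A list of sum queries is a single query into the product group, and its cost is at most the sum of their costs. An integer query with $|F|\le B$ costs at most $\log(2B|\Omega|+1)$.

\begin{defn}[Distance between random splits]
For random splits $\sigma$ and $\sigma'$, let $\db(\sigma,\sigma')$ be the supremum, over batch workloads of cost $S$, of the total variation distance between the outcomes on $\sigma$ and on $\sigma'$. Define $\da$ in the same way for adaptive workloads.
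\end{defn}

The workload may depend on the database in any way, but not on the random choices behind the split. A randomized procedure is a mixture of workloads, so these distances bound its outcome too. They also bound anything computed from the outcome.

\begin{ex}\label{ex:square}
The square loss problems of~\cite[Section~4]{ANNOS} depend on the data only through the sums of $1$, $y^2$, $y\,h(x)$, and $h(x)h(x)^\top$. Here $y$ is the response and $h(x)$ is a vector of monomials in the features. The same holds for principal component analysis, without $y$. For categorical features, the sums are stored as sparse tensors, with one entry for each group that occurs in $D$.

Computing these entries on every fold is a batch workload. Its outcome determines the training objective on any union of folds, and the validation loss of any parameter vector on any fold. Trying many regularization weights or feature subsets therefore adds nothing to the cost.\qed
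\end{ex}

\begin{ex}
Gradient descent on a union of folds is an adaptive workload for any loss function, provided that the contribution of each tuple is rounded to a bounded number of bits. So is growing a regression tree from counts and sums. Looking up the fold of one tuple costs $\log K$. The minimum, maximum, or median of a $b$-bit expression over a fold can be found by binary search with $O(b)$ counting queries.\qed
\end{ex}

Our goal is a random split of $D$ that is close to the independent split in these distances and whose folds admit factorized computation. The most natural candidate fails.

\begin{ex}\label{ex:naive}
Give each input tuple a uniform label, and give each join tuple the sum of the labels of its parts. Let $K=2$ and $D=[N]\times[N]$. The four labels in any $2\times2$ block add up to zero, which a query of cost one detects. Even the fold sizes have the wrong distribution. Their difference, divided by $N$, converges to a product of two Gaussians instead of a Gaussian.\qed
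\end{ex}

\section{Database-centric construction of the split}
\label{sec:split}

We first split the cells of a matrix, and then apply that construction at each node of the join tree.

\subsection{Solution for a matrix}

The procedure $\Merge(\mathcal K,w)$ takes a finite set $\mathcal K$ of keys and an integer $w\ge1$. It returns a class $\cl(k)\in[w]$ and an offset $\off(k)\in\Z_K$ for every key $k$.
\begin{enumerate}
\item Put each key in a class of its own, with offset $0$.
\item While there are more than $w$ classes, draw a uniform ordered pair $(r,r')$ of distinct classes and a uniform $a\in\Z_K$. Add $a$ to the offsets of all keys in $r'$, and move these keys into $r$.
\item Give the remaining classes distinct numbers from $[w]$.
\end{enumerate}
This takes time $O(|\mathcal K|)$ if each merge is recorded as a pointer and the pointers are resolved in reverse order.

\begin{thm}\label{thm:matrix}
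Let $J$ be a finite set and $(\cl,\off)=\Merge(\mathcal K,w)$. Let $U$ be the independent split of $[w]\times J$, drawn independently of $(\cl,\off)$, and define
\[
V(k,s)=\off(k)+U(\cl(k),s).
\]
If $V^*$ is the independent split of $\mathcal K\times J$, then for every $S\ge1$,
\[
\db(V,V^*)=O\!\left(\frac{K^5S^2}{w}\right),\qquad
\da(V,V^*)=O\!\left(\frac{K^6(S+\log Kw)^{12}}{w}\right).
\]
\end{thm}

The matrix $V$ has at most $Kw$ distinct rows, however large $\mathcal K$ and $J$ are. This is what allows aggregates to be pushed past it.

\subsection{Solution for a join}

If node $i$ of the join tree has $j\le2$ children, its key set is $\mathcal K_i=R_i\times[w]^j$. For each $i<\ell$, draw $(\cl_i,\off_i)=\Merge(\mathcal K_i,w)$. At the root, let $\off_\ell$ be the independent split of $\mathcal K_\ell$. The draws at different nodes are independent. For $x\in D$, define bottom-up
\begin{equation}
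\key_i(x)=\Bigl(x_i,\ \bigl(\cl_j(\key_j(x))\bigr)_{j\text{ child of }i}\Bigr),
\qquad
\sigma(x)=\sum_{i=1}^{\ell}\off_i(\key_i(x)).
\label{eq:split}
\end{equation}

\begin{ex}
Let $R_1=\mathsf{Tags}(\mathsf{shop},\mathsf{tag})$ and $R_2=\mathsf{Reviews}(\mathsf{user},\mathsf{shop},\mathsf{rating})$. Then
\[
\sigma(x)=\off_1(x_1)+\off_2(x_2,\cl_1(x_1)).
\]
Each tag tuple stores a class and an offset, and each review stores $w$ random labels. For $w=1$ this has the distribution of the split in Example~\ref{ex:naive}. For $w\ge|R_1|$ it is the independent split.\qed
\end{ex}

\begin{thm}\label{thm:main}
Let $D=Q(I)$, $K\ge2$, and $w\ge1$. In time $\tilde O(N^{\fhtw}K^2w^2)$ one can draw the split $\sigma$ of~\eqref{eq:split} and build an acyclic join $Q'$ and a database $I'$ with the following properties.
\begin{enumerate}
\item[(a)] The database $I'$ has $\ell$ relations, each of size at most $N^{\fhtw}K^2w^2$.
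\item[(b)] Projection onto the variables of $Q$ is a bijection from $Q'(I')$ to $D$. The tuple that extends $x$ has the value $\sigma(x)$ in a column $\fold$.
\item[(c)] If $\sigma^*$ is the independent split of $D$, then for every $S\ge1$,
\[
\db(\sigma,\sigma^*)=O\!\left(\frac{\ell K^5S^2}{w}\right),\qquad
\da(\sigma,\sigma^*)=O\!\left(\frac{\ell K^6(S+\log Kw)^{12}}{w}\right).
\]
\end{enumerate}
\end{thm}

For an error of at most $\eps\in(0,1)$, it suffices to take $w=O(\ell K^5S^2/\eps)$ for batch workloads, and $w=O(\ell K^6(S+\log(K\ell/\eps))^{12}/\eps)$ for adaptive ones. Only the budget $S$ needs to be known when the split is drawn.

\subsection{Training and validation over the folds}

An aggregate over a fold is an aggregate over $Q'$ with a selection on $\fold$, so an existing engine can compute it. Functional dependencies that hold in $D$ also hold in each fold, and the reparameterization of~\cite[Section~5]{ANNOS} remains available.

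\begin{cor}\label{cor:cv}
Fix $Q$, $K$, and one of the models in Example~\ref{ex:square}. Suppose that the response and the continuous features are integers, or fixed-point numbers, of $O(\log N)$ bits. Let $q$ be the number of entries in the sparse tensors for $D$, and let $c$ be the largest number of categorical variables in one of them. For $\eps\in(0,1)$, one can draw a split and compute the exact sparse tensors of all its folds in time
\[
\tilde O\bigl(N^{\fhtw+\max\{c-1,0\}}\,q^4/\eps^2\bigr).
\]
Their joint distribution is within total variation distance $\eps$ of the distribution under the independent split. The same holds for all models and validation losses computed from them.
\end{cor}

If all features are continuous, then $c=0$ and $q=O(1)$, and the time is $\tilde O(N^{\fhtw}/\eps^2)$. Otherwise $q=O(N^c)$, and the exponent of $N$ is at most $\fhtw+5c-1$, where $c$ is at most twice the degree of the model. For constant $\eps$, this is below the worst-case join size whenever $\rho^*>\fhtw+5c-1$. The bound excludes the subsequent optimization, which reads only the tensors.

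Theorem~\ref{thm:main}(c) holds for arbitrary summands, including those that no known algorithm evaluates quickly over a join. The time bounds concern sum-product aggregates only.

\section{Analysis of one merge}
\label{sec:merge}

Let $U$ be the independent split of $[n]\times J$, with rows $U_1,\dots,U_n$. For a row $u\in\Z_K^J$ and $a\in\Z_K$, write $u+a$ for the row with $a$ added to every entry. Let $U^\circ$ be obtained from $U$ by drawing a uniform pair $r\ne r'$ and a uniform $a$, and replacing $U_{r'}$ with $U_r+a$.

\begin{prop}\label{prop:merge}
For all $n\ge2$ and $S\ge1$,
\[
\db(U,U^\circ)=O\!\left(\frac{K^5S^2}{n^2}\right),\qquad
\da(U,U^\circ)=O\!\left(\frac{K^6(S+\log Kn)^{12}}{n^2}\right).
\]
\end{prop}

Theorem~\ref{thm:matrix} follows by summing over $n>w$. The quadratic decay matters, since errors of order $1/n$ would not have a bounded sum.

\subsection{Introduction to the main ideas}

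Take $K=2$, view the labels as signs, and consider a signed sum of the cells. The answer carries at most $S$ bits about $n$ independent rows. The other rows therefore mask a typical row: changing its contribution $X$ moves the distribution of the answer by about $\sqrt{S/n}$.

The contributions $X$ and $-X$ are equally likely. Averaging over the sign cancels the first-order effect and leaves a second difference, of size about $S/n$. After a merge, the two rows are equal up to sign, but their two overall signs are still independent. The only visible change is the correlation between their second differences. If these have light tails, the correlation has size about $(S/n)^2$.

An adaptive workload uses a different sum query on each path of its tree, so a bound in total variation for each query is not enough. We instead show that a merge cannot reduce the probability of {\em any single answer} by more than a small fraction, up to an exponentially small term. Such bounds can be added over the leaves.

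\subsection{Tools for batch workloads}

Fix a sum query on $[n]\times J$ of cost at most $S$. Its answer is $\sum_rX_r(U_r)$, where each $X_r$ is {\em additive}, that is, of the form $X(u)=\sum_{s\in J}F_s(u_s)$. For $B\subseteq[n]$, let $\mu_B$ be the law of $\sum_{r\in B}X_r(U_r)$. In expectations and probabilities, $u$ and $v$ are independent uniform rows.

\begin{lemma}[Masking]\label{lem:entropy}
Let $P\subseteq[n]$ and $0\le b<|P|$. Draw $r$ uniformly from $P$, and draw a uniform $b$-subset $B$ of $P\setminus\{r\}$. Then
\[
\E_{r,B}\,\E_{u,v}\norm{X_r(u)-X_r(v)}_{\mu_B}^2\le\frac{6S}{b+1}.
\]
\end{lemma}

\begin{lemma}[Tails]\label{lem:tail}
Let $X$ be additive, let $\norm\cdot$ be a seminorm, and let $M=(\E\norm{X(u)-X(v)}^2)^{1/2}$. For every integer $j\ge1$,
\[
\Pr\bigl[\norm{X(u)-X(v)}>10j\sqrt K\,M\bigr]\le2^{-j}.
\]
\end{lemma}

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $X$ be additive, let $\norm\cdot$ be a seminorm, and define $A_u=\frac1K\sum_{a\in\Z_K}\delta_{X(u+a)}$. Fix rows $u,v$ and an element $g_0\in G$. Suppose that $\norm{X(u+a)-g_0}\le\Delta$ and $\norm{X(v+a)-g_0}\le\Delta$ for all $a$. Then $K(A_u-A_v)$ is a sum of at most $2K$ terms $\pm\delta_{g_0}\nabla_p\nabla_g$, each with $\norm p\le K\Delta$ and $\norm g\le\Delta$.
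\end{lemma}

\subsection{A tool for adaptive workloads}

The last lemma turns a bound in total variation into a pointwise bound, at the price of using many independent sources of noise.

\begin{lemma}[Pointwise smoothing]\label{lem:smooth}
Let $\mu_1,\dots,\mu_t$ be distributions on $G$, and let $\mu=\mu_1\cdots\mu_t$. Suppose that $\frac1t\sum_j\norm g_{\mu_j}\le\beta\le\frac1{4t}$. Then there is $e\ge0$ with $\norm e_1\le4\cdot2^{-t}$ such that
\[
|\nabla_g\mu|\le8t\beta\,\mu+e.
\]
\end{lemma}

\section{Limits of factorized splits}
\label{sec:lower}

A {\em factorized representation} of a relation is a circuit whose inputs are one-value unary relations, the empty relation, or the nullary tuple. Its gates are binary unions over equal schemas and binary products over disjoint schemas~\cite{OZ}. Its size is the number of gates and inputs. For fixed $Q$, each fold in Theorem~\ref{thm:main} has such a representation of size $O(N^{\fhtw}K^2w^2)$, obtained by factorizing $Q'$ with $\fold$ fixed and dropping the new variables.

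For a split $\sigma$ into two folds, let $s(\sigma)$ be the least $s$ such that both folds have representations of size at most $s$. As before, $\sigma^*$ is the independent split.

\begin{thm}\label{thm:lower}
Let $K=2$.
\begin{enumerate}
\item[(a)] Let $n\ge2$ divide $N$, and let $S=n^2$. There is a join of two relations of size $N$ on which every random split with $\db(\sigma,\sigma^*)\le1/4$ has
\[
\E\,s(\sigma)=\Omega\bigl(N\sqrt S/\log^2S\bigr).
\]
\item[(b)] Fix $m\ge3$, let $D=[N]^m$, and let $S=1$. Every random split with $\db(\sigma,\sigma^*)\le\eps$ has
\[
\E\,s(\sigma)=\Omega\bigl((\eps+N^{-m/3})^{-1/4}\bigr).
\]
\end{enumerate}
\end{thm}

Part~(a) shows that a factor polynomial in $S$ must multiply the input size. With $n=N$, it shows that the independent split of $[N]^2$ needs expected size $\Omega(N^2/\log^2N)$. Part~(b) rules out a size bound of the form $N^{O(\fhtw)}\,\mathrm{polylog}(1/\eps)$. The exponents in these lower bounds do not match those of Theorem~\ref{thm:main}.

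The restriction to sums over single tuples also matters. The proof of part~(b) gives an aggregate over a four-way self-join of the labeled dataset that distinguishes every split with $s(\sigma)=o(N^{m/12})$ from the independent split.

\section{Related work}
\label{sec:related}

We build on factorized representations~\cite{OZ}, functional aggregate queries~\cite{FAQ}, and the learning framework of~\cite{ANNOS}. Algorithms for sampling from joins~\cite{ZCLHY}, including recent work on independent subset sampling over acyclic joins~\cite{LZL}, return the sampled tuples. Their time is at least the sample size, whereas our folds are never listed.

The closest construction is the tensor sketch of Ahle et al.~\cite{AKKPVWZ}, which composes small sketches along a tree. Jayaram et al.~\cite{JSWY} use tensor sketches for regression over joins. For $K=2$, our split has the same tree shape, and each node applies a signed hash as in CountSketch~\cite{CCF}. We draw the classes from Kingman's coalescent~\cite{Kingman}, so that merges can be analyzed one at a time. The products of signs in Example~\ref{ex:naive} are familiar from join sketches~\cite{DGGR}. These works control norms, inner products, or moments of a sketch. What is new here is control of the whole distribution of exact answers, in any abelian group and under adaptivity.

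If a workload only looks up single labels, then our bound reduces to a birthday argument, as for the cascade construction of pseudorandom functions~\cite{BCK}. A sum query may involve every tuple, so collisions are certain and that argument does not apply. Nisan's generator~\cite{Nisan} does fool a batch of bounded sums, as Indyk~\cite{Indyk} observed. Viewed as an automaton that reads the index of a tuple, however, it has a number of states exponential in $S$. For batch workloads, the number of states in Theorem~\ref{thm:main} is quadratic in $S$. Later generators for sums~\cite{GKM} aim at short seeds rather than aggregation over joins. Implementations of huge random objects~\cite{GGN} support special sums, such as sums over intervals.

Our lemmas adapt known techniques from probability. Bounding the effect of a shift by entropy comes from the study of random walks~\cite{KV,BDKY}. Lemma~\ref{lem:tail} is a stopping-time inequality in the style of Ottaviani, Kahane, and Hoffmann-J{\o}rgensen; see~\cite{KR} for metric semigroups. Distributing higher differences over independent summands is standard in local limit theory~\cite{RR}. The decomposition in Lemma~\ref{lem:smooth} resembles the extraction of a Bernoulli part~\cite{McDonald}. The lower bounds use Nechiporuk's argument (see~\cite{JS}) and rectangle covers~\cite{BCMS}.

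\section{Open Problems}
\label{sec:open}

Our bound for adaptive workloads has a much larger exponent than the one for batches. We know of no adaptive workload that exploits this gap. Does an error of order $S^2/w$ hold for fixed $K$, up to logarithmic factors?

For categorical features with large domains, Corollary~\ref{cor:cv} pays a polynomial in the size of the sparse tensors. Theorem~\ref{thm:lower}(a) applies to splits that serve all workloads of a given cost. It leaves open whether the tensors alone can be sampled, with nearly the right distribution, in the time needed to compute them once over $D$.

Functional aggregate queries allow aggregates without inverses. It would be useful to extend Theorem~\ref{thm:matrix} to all commutative monoids with at most $2^S$ elements, which would cover general mergeable summaries.

\appendix

\section{Missing details from Section~\ref{sec:split}}

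Let $d_S$ denote either $\db$ or $\da$. Both satisfy the triangle inequality. The proofs in this section use Proposition~\ref{prop:merge}, which is proved in Appendix~\ref{app:merge}.

\begin{lemma}\label{lem:subst}
Let $V,V'$ be random splits of $\Omega'$. Let $\phi:\Omega\to\Omega'$ and $o:\Omega\to\Z_K$ be random maps, with $(\phi,o)$ independent of $V$ and of $V'$. Then
\[
d_S(o+V\circ\phi,\ o+V'\circ\phi)\le d_S(V,V').
\]
\end{lemma}

\begin{proof}
By convexity of total variation distance, we may fix $\phi$ and $o$. A sum query $F$ applied to $o+V\circ\phi$ has the same answer as the sum query
\[
F'(z,a)=\sum_{x:\,\phi(x)=z}F(x,o(x)+a)
\]
applied to $V$. Every possible answer of $F'$ is a possible answer of $F$, so the cost does not increase. Make this replacement at each node of the workload, and delete the branches that have become impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
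If $|\mathcal K|\le w$, then $V$ is the independent split. Otherwise, for $w\le n\le|\mathcal K|$, let $V_n$ be the matrix obtained from $\Merge(\mathcal K,n)$. Then $V_{|\mathcal K|}$ is the independent split and $V_w=V$.

Take the classes and offsets at the time when $n>w$ classes remain, and put $\phi(k,s)=(\cl(k),s)$ and $o(k,s)=\off(k)$. With $U$ and $U^\circ$ as in Section~\ref{sec:merge}, the matrix $V_n$ has the law of $o+U\circ\phi$, and $V_{n-1}$ has the law of $o+U^\circ\circ\phi$. By Lemma~\ref{lem:subst}, Proposition~\ref{prop:merge} bounds $d_S(V_n,V_{n-1})$. It remains to sum over $n>w$. We have $\sum_{n>w}n^{-2}\le1/w$, and grouping $n$ into dyadic ranges gives
\[
\sum_{n>w}\frac{(S+\log Kn)^{12}}{n^2}
\le\sum_{j\ge0}\frac{(S+\log Kw+j+1)^{12}}{2^jw}
=O\!\left(\frac{(S+\log Kw)^{12}}{w}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Introduce a variable $f_i\in\Z_K$ for each node, and a variable $z_i\in[w]$ for each node other than the root. The relation $R'_i$ has one tuple for each $x_i\in R_i$ and each assignment to the pairs $(z_j,f_j)$ of the children $j$ of $i$. With $k=(x_i,(z_j)_j)$, this tuple also holds the values
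\[
f_i=\off_i(k)+\sum_jf_j
\qquad\text{and, if }i<\ell,\qquad
z_i=\cl_i(k).
\]
Thus $|R'_i|\le|R_i|(Kw)^2$, and $R'_i$ is built in time $\tilde O(|R'_i|)$. The new variables of a node occur only at that node and its parent, so the old tree is a join tree for $Q'=R'_1\bowtie\dots\bowtie R'_\ell$. Every tuple of this join projects into $D$. Each $x\in D$ determines all new variables bottom-up, with $f_\ell=\sigma(x)$. Taking $\fold=f_\ell$ proves (a) and (b).

For (c), we process the nodes in order. For $0\le j<\ell$, let $\phi_j(x)$ list the tuples $x_i$ with $i>j$, together with the classes $\cl_i(\key_i(x))$ of those nodes $i\le j$ whose parent is greater than $j$. Define
\[
\sigma_j(x)=\sum_{i\le j}\off_i(\key_i(x))+U^{(j)}(\phi_j(x)),
\]
where $U^{(j)}$ is a fresh independent split of the product set in which $\phi_j$ takes its values. Since $\phi_0$ is injective, $\sigma_0$ is the independent split. Since $\phi_{\ell-1}=\key_\ell$, the split $\sigma_{\ell-1}$ has the law of $\sigma$.

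For $1\le j<\ell$, we can write
\[
\phi_{j-1}(x)=(\key_j(x),\psi(x)),\qquad
\phi_j(x)=(\cl_j(\key_j(x)),\psi(x)),
\]
where $\psi$ lists the remaining components and takes values in a product set $J$. Put $o(x)=\sum_{i<j}\off_i(\key_i(x))$. The maps $o$ and $\phi_{j-1}$ depend only on the draws at nodes before $j$. With $V$ and $V^*$ as in Theorem~\ref{thm:matrix} for $\mathcal K_j\times J$, the splits $\sigma_{j-1}$ and $\sigma_j$ have the laws of $o+V^*\circ\phi_{j-1}$ and $o+V\circ\phi_{j-1}$. Lemma~\ref{lem:subst} gives $d_S(\sigma_{j-1},\sigma_j)\le d_S(V^*,V)$. Summing over $j$ proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cv}]
Find $q$ by evaluating the aggregates once over $D$. After scaling, each of the $Kq$ answers is an integer of magnitude $N^{O(1)}$, so the batch has cost $S=O(q\log N)$. Apply Theorem~\ref{thm:main} with $w=O(q^2\log^2N/\eps)$. The database $I'$ has size $\tilde O(N^{\fhtw}q^4/\eps^2)$. There are $O(1)$ aggregate queries. Each is grouped by $\fold$ and by at most $c$ variables with at most $N$ values each. The second fact in Section~\ref{sec:prelim} gives the time bound.
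\end{proof}

\section{Missing details from Section~\ref{sec:merge}}
\label{app:merge}

\subsection{Proofs of the four lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Condition on $C=B\cup\{r\}$, so that $r$ is uniform in $C$. Let $Z=\sum_{i\in C}X_i(U_i)$. Adding a fixed contribution from the rows outside $C$ maps the values of $Z$ injectively to possible answers of the query. Hence the entropy of $Z$, in nats, is at most $S\ln2$. The rows are independent, so the mutual informations satisfy
\[
\sum_{r\in C}I(U_r;Z)\le H(Z)\le S\ln2.
\]
Given $U_r=u$, the law of $Z$ is $\delta_{X_r(u)}\mu_B$. Pinsker's inequality gives
\[
\E_u\norm{\delta_{X_r(u)}\mu_B-\mu_C}_1^2\le2I(U_r;Z).
\]
Now $\norm{X_r(u)-X_r(v)}_{\mu_B}=\norm{\delta_{X_r(u)}\mu_B-\delta_{X_r(v)}\mu_B}_1$. By the triangle inequality through $\mu_C$, its mean square is at most $8I(U_r;Z)$. Average over $r\in C$ and use $8\ln2<6$.
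\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The case $M=0$ is immediate, so let $M>0$. Number the columns $1,\dots,m$. The variables $\xi_s=F_s(u_s)-F_s(v_s)$ are independent, and their sum is $X(u)-X(v)$.

For any set $J'$ of columns, $\sum_{s\in J'}\xi_s=X(u)-X(u')$, where $u'$ agrees with $v$ on $J'$ and with $u$ elsewhere. Both $u$ and $u'$ are uniform. Comparing each with a third, independent row gives
\begin{equation}
\E\Bigl\|\sum_{s\in J'}\xi_s\Bigr\|^2\le4M^2.
\label{eq:subset}
\end{equation}
For a single column, this implies $\E_{a'}\norm{F_s(a)-F_s(a')}^2\le4KM^2$ for each fixed $a$ and uniform $a'$. The triangle inequality through a uniform $a'$ then shows that $\norm{\xi_s}\le4\sqrt K\,M$ always holds.

Let $Z_{i,k}=\xi_{i+1}+\dots+\xi_k$. By~\eqref{eq:subset}, $\Pr[\norm{Z_{i,k}}>4M]\le1/4$. Fix $i$, and let $E_k$ be the event that $k$ is the first index with $\norm{Z_{i,k}}>8M$. This event is independent of $Z_{k,m}$. Together with $\norm{Z_{k,m}}\le4M$, it implies $\norm{Z_{i,m}}>4M$. Hence $\frac34\sum_k\Pr[E_k]\le\frac14$, and so $\sum_k\Pr[E_k]\le\frac13$.

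Scan the columns from left to right, and make a cut whenever the sum since the previous cut has seminorm above $8M$. By independence, the probability of at least $j$ cuts is at most $3^{-j}$. Otherwise there are at most $j$ segments. Each has seminorm at most $8M+4\sqrt K\,M\le10\sqrt K\,M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
For $0\le a<K$, put $y_a=X(u+a)-g_0$ and $p_a=y_0+\dots+y_{a-1}$, with $p_0=0$. As $a$ ranges over $\Z_K$, so does $u_s+a$. Therefore the total
\[
\gamma=\sum_ay_a=\sum_{s\in J}\sum_{a\in\Z_K}F_s(a)-Kg_0
\]
does not depend on $u$. Applying~\eqref{eq:nabla} to each pair $(p_a,y_a)$ and summing gives $\nabla_\gamma=\sum_a\nabla_{y_a}+\sum_a\nabla_{p_a}\nabla_{y_a}$. Hence
\[
KA_u=\delta_{g_0}\Bigl(K\delta_0+\sum_a\nabla_{y_a}\Bigr)
=\delta_{g_0}\Bigl(K\delta_0+\nabla_\gamma-\sum_a\nabla_{p_a}\nabla_{y_a}\Bigr).
\]
Subtract the same identity for $v$. The terms $K\delta_0+\nabla_\gamma$ cancel, and we have $\norm{y_a}\le\Delta$ and $\norm{p_a}\le K\Delta$.
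\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
If $\beta=0$, then $\nabla_g\mu=0$. Otherwise let $k=\lfloor1/(4t\beta)\rfloor\ge1$, so that $1/k\le8t\beta$, and let $L=kt$. Define
\[
\kappa=\sum_{|i|\le L}\kappa_i\delta_{ig},\qquad \kappa_i=\kappa_0\,2^{-|i|/k},
\]
where $\kappa_0\le1$ is chosen so that the weights add up to one. For $-L<i\le L$, we have $|\kappa_{i-1}-\kappa_i|\le(2^{1/k}-1)\kappa_i\le\kappa_i/k$. The two end weights are at most $2^{-t}$. Hence
\begin{equation}
|\nabla_g\kappa|\le\kappa/k+e_0,\qquad e_0\ge0,\quad\norm{e_0}_1\le2\cdot2^{-t}.
\label{eq:kernel}
\end{equation}
By the triangle inequality, this also holds when some multiples of $g$ coincide.

Let $\nu_j(y)=\min_{|i|\le L}\mu_j(y+ig)$. Since $\nu_j(y-ig)\le\mu_j(y)$ for $|i|\le L$, the function $\rho_j=\mu_j-\kappa\nu_j$ is nonnegative. Moreover,
\[
\mu_j(y)-\nu_j(y)\le\sum_{i=-L}^{L-1}\bigl|\mu_j(y+(i+1)g)-\mu_j(y+ig)\bigr|.
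\]
Summing over $y$ gives $\norm{\rho_j}_1=1-\norm{\nu_j}_1\le2L\norm g_{\mu_j}$. By the inequality of arithmetic and geometric means, $\rho=\rho_1\cdots\rho_t$ has mass at most $(2L\beta)^t\le2^{-t}$.

Expand $\mu=\prod_j(\kappa\nu_j+\rho_j)$. Every term other than $\rho$ has a factor $\kappa$, so $\mu=\kappa\nu+\rho$ with $\nu\ge0$ and $\norm\nu_1\le1$. By~\eqref{eq:kernel},
\[
|\nabla_g\mu|\le\kappa\nu/k+e_0\nu+|\nabla_g\rho|\le\mu/k+e,
\]
where $e=e_0\nu+|\nabla_g\rho|$ has mass at most $4\cdot2^{-t}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:merge}}

\paragraph{Common setup.}
Fix a sum query of cost at most $S$ and an integer $T\ge1$. Partition $[n]$ uniformly into pools $P$ and $P'$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $b=\lfloor(\lfloor n/2\rfloor-1)/T\rfloor$, so that $b+1\ge n/(3T)$. Draw a uniform $r\in P$ and uniform disjoint $b$-subsets $B_1,\dots,B_T$ of $P\setminus\{r\}$. Independently, draw $r'$ and $B'_1,\dots,B'_T$ from $P'$ in the same way. By symmetry, $(r,r')$ is a uniform pair of distinct rows, and we use it as the pair to be merged. Call all these choices the {\em configuration}.

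For a fixed configuration, put $X=X_r$ and $\mu_j=\mu_{B_j}$, and define
\[
\norm g=\frac1T\sum_{j=1}^T\norm g_{\mu_j},\qquad
M^2=\E_{u,v}\norm{X(u)-X(v)}^2,\qquad
W_u=A_u\mu_1\cdots\mu_T,\qquad W=\E_uW_u,
\]
with $A_u$ as in Lemma~\ref{lem:cancel}. Primes denote the same objects for $r'$.

Lemma~\ref{lem:entropy} and convexity give $\E[M^2\mid P]\le18ST/n$, and likewise for $M'$. Given the pools, $M$ and $M'$ are independent. Hence
\begin{equation}
\E[M^2M'^2]\le(18ST/n)^2.
\label{eq:MM}
\end{equation}

Let $\lambda$ be the law of the total contribution of the rows that are not $r$ or $r'$ and lie in no block. The answer on $U$ has law $WW'\lambda$, whatever the configuration. After the merge, rows $r$ and $r'$ are distributed as $(u+a,u+a')$, for independent uniform $u$, $a$, and $a'$. Given the configuration, the answer on $U^\circ$ therefore has law $\E_u[W_uW'_u]\,\lambda$.

\paragraph{Batch workloads.}
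Take $T=2$. Expanding the right-hand side verifies the identity
\begin{equation}
\E_u[W_uW'_u]-WW'=\tfrac12\,\E_{u,v}\bigl[(W_u-W_v)(W'_u-W'_v)\bigr].
\label{eq:cov}
\end{equation}
Let $g_0$ be the value of $X$ on a third independent uniform row. Let $\Delta$ be the largest of the $2K$ numbers $\norm{X(u+a)-g_0}$ and $\norm{X(v+a)-g_0}$. By Lemma~\ref{lem:tail}, each has fourth moment $O(K^2M^4)$, so $\E\Delta^4=O(K^3M^4)$.

Each term in Lemma~\ref{lem:cancel} satisfies
\[
\norm{\delta_{g_0}\nabla_p\nabla_g\,\mu_1\mu_2}_1\le\norm p_{\mu_1}\norm g_{\mu_2}\le4\norm p\norm g\le4K\Delta^2.
\]
Thus $\norm{W_u-W_v}_1\le8K\Delta^2$, and $\E_{u,v}\norm{W_u-W_v}_1^2=O(K^5M^4)$. The same holds for $r'$. By the Cauchy--Schwarz inequality,~\eqref{eq:cov} has $\ell_1$ norm $O(K^5M^2M'^2)$. Multiplying by $\lambda$ does not increase this norm. Averaging over the configuration with~\eqref{eq:MM} gives $\db(U,U^\circ)=O(K^5S^2/n^2)$.

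\paragraph{A pointwise bound for one row.}
Now take $t=\lceil S+\log(Kn^2)\rceil$ and $T=2t$. For a fixed configuration, define
\[
\Delta=10t\sqrt K\,M,\qquad
\alpha=16tK\Delta,\qquad
\theta=\min\{1,4\alpha^2\},\qquad
C_u=W_u-(1-\theta)W.
\]
We claim that
\begin{equation}
\E_u\norm{C_u^-}_1=O(K2^{-t}).
\label{eq:neg}
\end{equation}
If $\alpha\ge1/2$, then $C_u=W_u\ge0$ and the claim holds. So suppose that $\alpha<1/2$.

By Lemma~\ref{lem:tail} and averaging over $v$, some $g_0\in G$ has $\Pr_u[\norm{X(u)-g_0}>\Delta]\le2^{-t}$. Call $u$ {\em typical} if $\norm{X(u+a)-g_0}\le\Delta$ for all $a$. A uniform row is typical except with probability $K2^{-t}$.

Let $\mu^{(1)}=\mu_1\cdots\mu_t$, $\mu^{(2)}=\mu_{t+1}\cdots\mu_{2t}$, and $\pi=\delta_{g_0}\mu^{(1)}\mu^{(2)}$. Below, $e$ denotes a nonnegative function of mass $O(2^{-t})$ that may change between occurrences. If $\norm g\le K\Delta$, then the average of $\norm g_{\mu_j}$ over either half of the blocks is at most $\beta=2K\Delta$. Since $4t\beta=\alpha/2<1$, Lemma~\ref{lem:smooth} gives
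\[
|\nabla_g\mu^{(i)}|\le\alpha\mu^{(i)}+e,\qquad i=1,2.
\]

Let $u$ and $v$ be typical. Applying this bound to both differences in each term of Lemma~\ref{lem:cancel} gives
\[
|W_u-W_v|\le2\alpha^2\pi+e.
\]
Applying it once to each term of $W_v-\pi=\frac1K\sum_a\nabla_{X(v+a)-g_0}\,\pi$ gives $|W_v-\pi|\le\alpha\pi+e$. As $\alpha<1/2$, it follows that $\pi\le2W_v+e$. Together,
\[
W_u\ge(1-4\alpha^2)W_v-e=(1-\theta)W_v-e.
\]
So the negative part of $W_u-(1-\theta)W_v$ has mass $O(2^{-t})$ for typical $u$ and $v$. It has mass at most one for all $u$ and $v$. Since $C_u=\E_v[W_u-(1-\theta)W_v]$ and $f\mapsto\norm{f^-}_1$ is convex,~\eqref{eq:neg} follows.

\paragraph{A pointwise bound for the merge.}
Substitute $W_u=(1-\theta)W+C_u$ and $W'_u=(1-\theta')W'+C'_u$. Since $\E_uC_u=\theta W$ and $\E_uC'_u=\theta'W'$, we obtain
\[
\E_u[W_uW'_u]=(1-\theta\theta')WW'+\E_u[C_uC'_u].
\]
The positive parts of $C_u$ and $C'_u$ are bounded by $W_u$ and $W'_u$, so they have mass at most one. Hence
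\[
\norm{(C_uC'_u)^-}_1\le\norm{C_u^-}_1+\norm{(C'_u)^-}_1,
\]
and by~\eqref{eq:neg} the negative part of $\E_u[C_uC'_u]$ has mass $O(K2^{-t})$. Also $\theta=O(K^3t^4M^2)$, so~\eqref{eq:MM} gives $\E[\theta\theta']\le\eta$, where $\eta=O(K^6t^{10}S^2/n^2)$ does not depend on the query.

Multiply by $\lambda$ and average over the configuration. For every sum query $Y$ of cost at most $S$ and every value $y$, we get
\begin{equation}
\Pr[Y(U^\circ)=y]\ge(1-\eta)\Pr[Y(U)=y]-O(K2^{-t}).
\label{eq:pointwise}
\end{equation}

\paragraph{Adaptive workloads.}
Consider a decision tree of cost $S$. A walk that picks a uniform child at each node reaches each leaf with probability at least $2^{-S}$, so there are at most $2^S$ leaves. The queries on the path to a leaf form one sum query of cost at most $S$, with values in the product group. The leaf is reached exactly when this query has one particular answer, so~\eqref{eq:pointwise} applies to every leaf.

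The total variation distance is the total probability lost by those leaves whose probability decreases from $U$ to $U^\circ$. It is therefore at most
\[
\eta+2^S\cdot O(K2^{-t})=\eta+O(1/n^2)=O\!\left(\frac{K^6(S+\log Kn)^{12}}{n^2}\right).
\]
This completes the proof.\qed

\section{Missing details from Section~\ref{sec:lower}}

In a representation of a nonempty relation with at least one variable, we can remove empty relations, nullary tuples, and unused gates without increasing the size. We do so throughout.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $R_1(Z,A)\bowtie R_2(Z,B)$, where $Z$ has $N/n$ values and each of them has its own $n$ values of $A$ and $n$ values of $B$. The join consists of $N/n$ disjoint $n\times n$ blocks. Let $k=\lceil3\log n\rceil$, and call a block {\em good} if no $k\times k$ sub-block lies in one fold. Under the independent split, a block fails to be good with probability at most $2n^{2k}2^{-k^2}\le2n^{-k}\le1/4$. One query into $\Z_2^{n^2}$ reads a whole block, so under $\sigma$ each block is good with probability at least $1/2$.

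Fix a split with $\gamma\ge1$ good blocks. One fold contains at least $\gamma n^2/2$ of their tuples. In its representation, replace the values from other blocks by the empty relation, and the remaining $Z$-values by the nullary tuple. The result represents a bipartite graph on the values of $A$ and $B$ with no complete $k\times k$ subgraph.

Each edge $(a,b)$ comes from a product gate $\mathcal A\times\mathcal B$ that is contained in the graph. If both sides have fewer than $k$ values, charge the edge to this gate. Otherwise suppose that $|\mathcal B|\ge k$, the other case being symmetric. Follow union gates from $\mathcal B$ down to the input $b$, and charge the edge to the last gate $\mathcal C$ that has at least $k$ values. Then $b$ lies in a child of $\mathcal C$ with fewer than $k$ values, which leaves fewer than $2k$ choices for $b$. Moreover, $a$ is adjacent to all of $\mathcal C$, which leaves fewer than $k$ choices for $a$.

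No gate is charged more than $2k^2$ times, so $s(\sigma)\ge\gamma n^2/(4k^2)$. Since $\E\gamma\ge N/(2n)$, we get $\E\,s(\sigma)\ge Nn/(8k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Fix a split, let $s=s(\sigma)$, and take a smallest representation of the larger fold. Follow a derivation of one of its tuples from the output downwards. At each product, move to a child with the most variables, and stop at the first gate with at most $2m/3$ variables. This gate divides the variables into two parts with at least $m/3$ variables each. The tuples that have a derivation through it form a Cartesian product across this division, and this product lies in the fold. The fold is thus a union of at most $s$ such products, and one of them has density at least $1/(2s)$ in $[N]^m$.

Let $f=(-1)^\sigma$. For a division $\Pi$ as above, write tuples as pairs $(x,y)$ and define
\[
\Phi_\Pi=\E_{x,x',y,y'}\bigl[f(x,y)\cdot f(x,y')\cdot f(x',y)\cdot f(x',y')\bigr],
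\]
where $x,x',y,y'$ are independent and uniform. This is an average of squares, so it is nonnegative. Two applications of the Cauchy--Schwarz inequality give
\[
\bigl|\E_{x,y}[f(x,y)\cdot\mathbf 1_{\mathcal A}(x)\cdot\mathbf 1_{\mathcal B}(y)]\bigr|^4\le\Phi_\Pi
\]
for every product $\mathcal A\times\mathcal B$ across $\Pi$. Hence $\sum_\Pi\Phi_\Pi\ge(2s)^{-4}$.

If $x\ne x'$ and $y\ne y'$, then the product of the four signs is determined by a sum query into $\Z_2$, and it has mean zero under the independent split. Its mean under $\sigma$ is therefore at most $2\eps$. The event that $x=x'$ or $y=y'$ has probability at most $2N^{-m/3}$. There are at most $2^m$ divisions, so Jensen's inequality gives
\[
\bigl(2\,\E\,s(\sigma)\bigr)^{-4}\le\E\bigl[(2s(\sigma))^{-4}\bigr]\le\E\sum_\Pi\Phi_\Pi\le2^{m+1}\bigl(\eps+N^{-m/3}\bigr),
\]
which is the claim.

Under the independent split, $\sum_\Pi\Phi_\Pi$ has mean at most $2^{m+1}N^{-m/3}$. By Markov's inequality, this aggregate distinguishes the independent split from all splits with $s(\sigma)=o(N^{m/12})$, as stated in Section~\ref{sec:lower}.
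\end{proof}

\end{document}
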